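\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}

\title{A Short Proof for Truthful High Dimensional\\ Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sparse linear regression on data held by $n$ agents who value their privacy and may lie. Zhu, Manseur, Ding, Liu, Xu and Wang proposed a mechanism for this problem. Their main result states that, for each $\xi\in(\frac13,\frac12)$, it (1) is $(O(n^{-\xi}),n^{-\Omega(1)})$-jointly differentially private; (2) makes honest reporting an $\tO(n^{-1-\xi})$-approximate Bayesian Nash equilibrium for almost all agents; (3) has mean squared error $\tO(n^{2\xi-1})$; (4) is individually rational for almost all agents; and (5) spends $\tO(n^{1-3\xi})$ in total. We give a short proof of all five guarantees at these rates. The point is that $1/\varepsilon$ false reports move the sufficient statistics by less than one standard deviation of the privacy noise. Lies can therefore be counted as extra noise, and the estimator is analyzed with one deterministic lemma and one union bound.
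\end{abstract}

\section{Introduction}

An analyst who fits a linear model to medical or survey data usually cannot verify the responses. If the respondents care about privacy, she has two tasks. She must limit what her output reveals, and she must pay them in a way that makes honesty worthwhile.

Cummings, Ioannidis and Ligett \cite{CIL} solved this problem for low dimensional linear regression, and Qiu, Liu and Wang \cite{QLW} treated generalized linear models. Zhu et al.\ \cite{Z} then took up the sparse case. Their proof, the only one we know of, has four main technical parts: a second moment bound for a private covariance estimator in operator norm (their Lemmas 1 and 25); an error analysis on the true data, including the bias from clipping (Lemma 22); a stability bound for one false report, through decomposability of the $\ell_1$-norm (Lemma 4); and a chain of such bounds over all false reports (Lemma 20). This suggests a question:

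\begin{center}
\textit{Can the mechanism be analyzed directly on the reported data?}
\end{center}

We show that it can, and that these four parts are then unnecessary. Three observations replace them. (1) False reports enter through a single average, where they are dominated by the privacy noise. We thus never compare two runs of the estimator. (2) The output is bounded, so we may work on one good event and pay a constant on its complement. On that event no true record is clipped, which removes both the bias and the moment calculations. (3) An entrywise bound on the noisy statistics gives the estimation error by a few lines of deterministic algebra. The incentive properties then follow as in \cite{CIL}.

The outcome is Corollary~\ref{cor:main}, which is the main result of \cite{Z} (Corollary 8 there). The proof imports only the textbook facts stated in Appendix~\ref{app:facts}. We restore one missing factor in the noise variance of \cite{Z} (Remark~\ref{rem:calib}). Appendix~\ref{app:related} credits the ingredients, and Appendix~\ref{app:limit} records two limitations of the original statement.

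\section{Preliminaries}

\noindent\textbf{Notations.} Let $n,d\ge2$ and $L=\log(nd)>1$. The notation $\tO$ hides powers of $\log n$. We write $\Pi_R$ for projection onto the Euclidean ball of radius $R$ about the origin. The map $T_t$ replaces by zero every matrix entry of absolute value at most $t$, and $[S_\lambda(u)]_a=\operatorname{sgn}(u_a)\max\{|u_a|-\lambda,0\}$. A variable $Z$ is $\sigma^2$-sub-Gaussian if $\E e^{uZ}\le e^{\sigma^2u^2/2}$ for all real $u$.

\subsection{Problem Setting}

The parameter $\theta^*\in\mathbb R^d$ has a commonly known prior, possibly a point mass, supported on $\{\|\theta\|_0\le k,\ \|\theta\|_2\le1\}$, where $k\ge1$. Given $\theta^*$, the records $D_i=(x_i,y_i)$ are i.i.d., with $y_i=\langle\theta^*,x_i\rangle+\zeta_i$, $\E[\zeta_i\mid x_i]=0$ and $\Sigma=\E[x_ix_i^T]$. The next two assumptions hold for every value of $\theta^*$. All our assumptions are implied by those of \cite{Z}.

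\begin{assumption}\label{as:cov}
For some $\kappa>0$, $\|\Sigma z\|_\infty\ge\kappa\|z\|_\infty$ for all $z$. For some $q\in[0,1)$, every row of $\Sigma$ satisfies $\sum_b|\Sigma_{ab}|^q\le s$, where $0^0=0$.
\end{assumption}

\begin{assumption}\label{as:subg}
Each coordinate of $x_i$ is $(\sigma^2/d)$-sub-Gaussian, and $y_i$ is $\sigma^2$-sub-Gaussian.
\end{assumption}

Agent $i$ reports $\hat D_i=(x_i,\hat y_i)$, so only the response can be false. The analyst publishes an estimate and pays $\pi_i$ to agent $i$.

\subsection{Differential Privacy}

A randomized map $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\PP(\mathcal M(D)\in S)\le e^\varepsilon\PP(\mathcal M(D')\in S)+\delta$ for all events $S$ and all $D,D'$ differing in one record. A mechanism is $(\varepsilon,\delta)$-jointly differentially private (JDP) \cite{KPRU} if, for each $i$, its output without $\pi_i$ satisfies this inequality when record $i$ is changed.

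\subsection{Utility of Agents}

Agent $i$ has a cost coefficient $c_i\ge0$, drawn from a law $p(\cdot\mid D_i)$. As in \cite[Appendix A.2]{Z}, her utility in an $(\varepsilon,\delta)$-JDP mechanism is $u_i=\pi_i-f_i(c_i,\varepsilon,\delta)$.

\begin{assumption}\label{as:cost}
We have $0\le f_i(c_i,\varepsilon,\delta)\le c_i(1+\delta)\varepsilon^3$. Given $D_i$, the coefficient $c_i$ is independent of the other agents' types $(D_{-i},c_{-i})$, and $\PP(c_i>u\mid D_i)\le e^{-\lambda_0u}$ for a constant $\lambda_0>0$.
\end{assumption}

\subsection{Truthful Mechanism Properties}

Fix $\alpha,\beta\in(0,1)$. Let $\tau^1$ be the infimum of those $u>0$ for which, with probability at least $1-\beta$, at most $\alpha n$ of $n$ independent draws from the cost distribution exceed $u$. Let $\tau^2$ be the infimum of those $u>0$ with $\PP(c_j>u\mid D_i)\le\alpha$ for all $D_i$ and $j\ne i$. Put $\tau=\tau_{\alpha,\beta}=\max\{\tau^1,\tau^2\}$.

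Under the \emph{threshold strategy}, agent $i$ reports $y_i$ if $c_i\le\tau$. Otherwise she uses an arbitrary rule depending on $(D_i,c_i)$. Following \cite{CIL,Z}, this is an \emph{$\eta$-Bayesian Nash equilibrium} if no agent with $c_i\le\tau$ can raise $\E[u_i\mid D_i,c_i]$ by more than $\eta$ by deviating. An estimate $\bar\theta$ is \emph{$\rho$-accurate} if $\E\|\bar\theta-\theta^*\|_2^2\le\rho$. Participation is \emph{individually rational} for an agent whose expected utility is nonnegative. The \emph{budget} is $\sum_i\E\pi_i$.

\section{Main Results}

We recall the two components of the mechanism of \cite{Z} and state the lemma on which our analysis rests.

\subsection{The Private Estimator}

Fix $\varepsilon,\delta\in(0,1)$, $R\ge1$ and $\gamma,\lambda_n>0$. For a group of $m$ agents, the clipping radius, noise level and hard threshold are
\[
r=2\sigma\sqrt L,\qquad
\nu=\frac{r^2\sqrt{32\log(2.5/\delta)}}{m\varepsilon},\qquad
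t=\gamma\sqrt{\frac{\log d}{m}}+\frac{4r^2\sqrt{2\log(1.25/\delta)\log d}}{m\varepsilon}.
\]

\begin{algorithm}[ht]
\caption{The estimator of \cite{Z} on a group $G$ of $m$ agents}\label{alg:est}
\begin{algorithmic}[1]
\STATE For $j\in G$, put $\bar x_j=\Pi_r(x_j)$. Clip each coordinate of $x_j$ to $[-r/\sqrt d,r/\sqrt d]$ to get $\tilde x_j$, and clip $\hat y_j$ to $[-r,r]$ to get $\tilde y_j$.
\STATE Form $A=\frac1m\sum_{j\in G}\bar x_j\bar x_j^T+N_1$ and $v=\frac1m\sum_{j\in G}\tilde x_j\tilde y_j+N_2$. Here $N_1$ is symmetric, and its upper triangular entries and the entries of $N_2$ are independent $\mathcal N(0,\nu^2)$.
\STATE Put $H=T_t(A)$. Return $\bar\theta_G=\Pi_R(S_{\lambda_n}(H^{-1}v))$, or $0$ if $H$ is singular.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:calib}
The variance of $N_2$ printed in \cite{Z} lacks a factor $d$. The $\ell_2$-sensitivity calls for this factor and the precursor algorithm \cite{ZDAXW} has it, so we have restored it. Our accuracy proof applies unchanged to the smaller variance. We also clip at scale $\sqrt{\log(nd)}$ where \cite{Z} has $\Theta(\sqrt{\log n})$. These agree when $d\le n^{O(1)}$, which includes every instance allowed by \cite{Z} (Appendix~\ref{app:limit}).
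\end{remark}

The last step of the algorithm tolerates any small entrywise error in $A$ and $v$, whatever its origin. Call $w>0$ \emph{admissible} if $h=t+w$ satisfies $\lambda_n\ge4\sqrt k\,h/\kappa$ and at least one of
\[
\text{(a)}\quad t\ge2w\ \text{ and }\ sh^{1-q}\le\kappa/2,
\qquad\qquad
\text{(b)}\quad dh\le\kappa/2.
\]

\begin{lemma}\label{lem:det}
Suppose that $w$ is admissible and that all entries of $A-\Sigma$ and $v-\Sigma\theta^*$ have absolute value at most $w$. Then $H$ is invertible and $\|\bar\theta_G-\theta^*\|_2^2\le4k\lambda_n^2$.
\end{lemma}

\subsection{Payment Rule}

Payments use the rescaled Brier score \cite{GLRS}, with parameters $a_1,a_2>0$:
\begin{equation}\label{eq:brier}
B(p,g)=a_1-a_2(p-2pg+g^2)=B(p,p)-a_2(g-p)^2.
\end{equation}
Let $\mu(D_i)=\E[\theta^*\mid D_i]$. We fix a version of $\mu$ that is defined on all reports and takes values in the unit ball.

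\begin{algorithm}[ht]
\caption{The mechanism of \cite{Z}}\label{alg:mech}
\begin{algorithmic}[1]
\STATE Collect the reports. Split the agents at random into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
\STATE Run Algorithm~\ref{alg:est}, with independent noise, on $[n]$ and on each group. Publish $\bar\theta_{[n]}$.
\STATE Pay agent $i$ the amount $\pi_i=B\big(\langle\bar x_i,\bar\theta_{G(i)}\rangle,\langle\bar x_i,\mu(\hat D_i)\rangle\big)$, where $G(i)$ is the group not containing $i$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results and Implementation}

\subsection{Accuracy and Privacy Analysis}

\begin{theorem}[Privacy]\label{thm:priv}
Algorithm~\ref{alg:mech} is $(2\varepsilon,2\delta)$-JDP.
\end{theorem}

Let $K$ be the absolute constant in (F2) of Appendix~\ref{app:facts}, and put
\[
w_m=K\sigma^2\sqrt{L/m}+3\nu\sqrt L,\qquad
\rho=4k\lambda_n^2+4R^2\Big(\frac6n+\alpha n\varepsilon\Big).
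\]

\begin{theorem}[Accuracy]\label{thm:acc}
Let $G$ be a fixed group of $m\ge L$ agents who follow the threshold strategy, and suppose that $w_m$ is admissible. Then $\|\bar\theta_G-\theta^*\|_2^2\le4k\lambda_n^2$ except with probability at most $6/n+\alpha n\varepsilon$, and $\E\|\bar\theta_G-\theta^*\|_2^2\le\rho$. Both bounds also hold conditionally on $D_i$, for any $i\notin G$.
\end{theorem}

\subsection{Analysis of the Incentive Properties}

\begin{theorem}[Truthfulness]\label{thm:truth}
Suppose that $m\ge L$ and $w_m$ is admissible for $m=\lfloor n/2\rfloor,\lceil n/2\rceil$. If the other agents follow the threshold strategy, then no agent gains more than $\eta=a_2r^2\rho$ in expected utility by lying.
\end{theorem}

\begin{theorem}[Individual rationality and budget]\label{thm:pay}
Let
\begin{equation}\label{eq:a1}
a_1=a_2(rR+3r^2R^2)+8\tau(1+3\delta)\varepsilon^3.
\end{equation}
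Then, for all reports and all outcomes of the noise, the payments are nonnegative, their sum is at most $2na_1$, and $u_i\ge0$ whenever $c_i\le\tau$.
\end{theorem}

\subsection{Formal Statement of Main Result}

We regard $\sigma,q,\lambda_0,R$ and $\gamma\ge10K\sigma^2$ as constants. The rates of \cite{Z} also treat $k$, $s$, $1/\kappa$ and $\log d$ as constants; we allow these to be $\tO(1)$.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:cov}--\ref{as:cost} hold, and fix $\xi\in(\frac13,\frac12)$ and $c,c'>0$. Choose
\begin{gather*}
\varepsilon=n^{-\xi},\quad \delta=\Theta(n^{-c'}),\quad \alpha=\Theta(n^{-3\xi}),\quad \beta=\Theta(n^{-c}),\\
a_2=O(n^{-3\xi}),\quad \lambda_n=\frac{r^2\sqrt{\log d\,\log(1/\delta)}}{\sqrt n\,\varepsilon},
\end{gather*}
and $a_1$ as in \eqref{eq:a1}. For all large $n$, Algorithm~\ref{alg:mech} is $(2n^{-\xi},O(n^{-c'}))$-JDP. With probability $1-O(n^{1-3\xi})$, at least a $1-O(n^{-3\xi})$ fraction of the agents have $c_i\le\tau$. Furthermore:
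\begin{enumerate}
\item the threshold strategy, under which these agents are honest, is an $\tO(n^{-1-\xi})$-Bayesian Nash equilibrium;
\item under this strategy, the published estimate is $\tO(n^{2\xi-1})$-accurate;
\item participation is individually rational for all these agents;
\item the budget is $\tO(n^{1-3\xi})$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:save}
One may change the utility so that a liar also escapes her privacy cost. For $c_i\le\tau$ this adds at most $8\tau(1+3\delta)\varepsilon^3$ to $\eta$, so item 1 holds with $\tO(n^{-3\xi})=o(1/n)$. Appendix~\ref{app:limit} shows that this exponent is sharp in the changed model.
\end{remark}

\section{Conclusions}

The guarantees of \cite{Z} follow from an entrywise bound on two noisy statistics. Sampling error, privacy noise and false reports all contribute to this one bound, and Lemma~\ref{lem:det} does not distinguish among them. The incentive argument uses only the privacy, boundedness and conditional mean squared error of the estimator, so it applies to other estimators as well.

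\appendix

\section{Related Work}\label{app:related}

The mechanism and the main statement are due to Zhu et al.\ \cite{Z}. Private peer prediction goes back to \cite{GLRS}. Our treatment of the Brier score, the payments and the cost threshold follows \cite{CIL,QLW,Z}, and the step from DP to JDP is the billboard argument of \cite{HHRRW}.

Without privacy, the estimator is that of Yang, Lozano and Ravikumar \cite{YLR}, who also pass from an $\ell_\infty$ bound to an $\ell_2$ bound by soft thresholding. A private variant appears in \cite{ZDAXW}. Covariance thresholding was analyzed in \cite{BL,CZ}, and with privacy in \cite{WX}. The deterministic row sum estimate in the proof of Lemma~\ref{lem:det} is a standard form of that analysis; see \cite[Section 6.5]{W}. We prove what we need from these works.

That a private algorithm tolerates about $1/\varepsilon$ corrupted records is a known principle; see \cite{GH}. Our contribution is to apply it to the sufficient statistics, before any nonlinear step, and so to reduce the analysis of \cite{Z} to a single event.

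\section{Limitations}\label{app:limit}

Both points below concern the statement in \cite{Z}. Neither is used in our proofs.

\paragraph{The utility model.} The formal definitions in \cite[Appendix A.2]{Z} and \cite[Definition 3]{CIL} charge the privacy cost whatever the report, and Corollary~\ref{cor:main} uses this model. The truthfulness proof in \cite{Z} also lets a liar save her cost. The resulting term $n^{-3\xi}$ is later absorbed into $n^{-1-\xi}$, although it is the larger of the two.

In that variant the rate $\tO(n^{-1-\xi})$ is false. Take a point mass prior and standard exponential coefficients independent of the data. Let a true report cost $c_i\varepsilon^3$ and a false one cost nothing. Since $\mu$ is constant, an agent's payment does not depend on her report. Every agent with $c_i\in[1,2]$ thus gains at least $n^{-3\xi}$ by lying. These agents form a constant fraction with high probability, and they lie below $\tau$ for large $n$.

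\paragraph{The dimension.} Assumptions~\ref{as:cov} and~\ref{as:subg} give $\kappa\le\|\Sigma e_1\|_\infty\le\sigma^2/d$. A constant $\kappa$, as assumed in \cite{Z}, therefore forces $d=O(1)$. This is why we keep $\kappa$ explicit in the definition of admissibility. For example, if $\Sigma=I/d$ and $k=O(1)$, the proof of Corollary~\ref{cor:main} gives the same rates for all $d\le n^\xi$.

Some restriction on $d$ is unavoidable under this scaling. For independent $x\sim\mathcal N(0,I/d)$ and $\zeta\sim\mathcal N(0,1)$, the laws of the sample under $\theta^*=e_1$ and $\theta^*=-e_1$ have Kullback--Leibler divergence $2n/d$. When $d\gg n$, no estimator is consistent for both.

\section{Supporting Lemmas}\label{app:facts}

We use three standard facts.
\begin{itemize}
\item[(F1)] A $b^2$-sub-Gaussian variable, such as $\mathcal N(0,b^2)$, exceeds $2b\sqrt L$ in absolute value with probability at most $2e^{-2L}$. This is the Chernoff bound.
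\item[(F2)] There is an absolute constant $K$ with the following property. Let $(U_j,V_j)_{j\le m}$ be i.i.d.\ pairs of possibly dependent $\sigma^2$-sub-Gaussian variables, and let $m\ge L$. Then $|\frac1m\sum_jU_jV_j-\E U_1V_1|$ exceeds $K\sigma^2\sqrt{L/m}$ with probability at most $2e^{-2L}$. This is Bernstein's inequality \cite[Lemma 2.7.7 and Corollary 2.8.3]{V}.
\item[(F3)] Let $\varepsilon,\delta\in(0,1)$. If changing one record moves a vector by at most $b$ in $\ell_2$, then adding independent centered Gaussian noise of standard deviation greater than $b\sqrt{2\log(1.25/\delta)}/\varepsilon$ to each coordinate is $(\varepsilon,\delta)$-DP. Privacy parameters add under composition and are preserved by post-processing \cite[Theorems A.1 and 3.16, Proposition 2.1]{DR}.
\end{itemize}

\begin{lemma}\label{lem:tau}
For $j\ne i$ we have $\PP(c_j>\tau\mid D_i)\le\alpha$, and hence $\PP(c_j>\tau)\le\alpha$. Moreover, $\tau\le\lambda_0^{-1}\log\frac1{\alpha\beta}$.
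\end{lemma}

\section{Proofs of Supporting Lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:det}]
Let $\Delta=H-\Sigma$. Thresholding moves an entry by at most $t$, so $|\Delta_{ab}|\le h$.

We claim that each row of $\Delta$ has $\ell_1$-norm at most $\kappa/2$. In case (b) this is immediate. In case (a) we also have $|\Delta_{ab}|\le|\Sigma_{ab}|$: a deleted entry gives equality, and a surviving entry has $|\Sigma_{ab}|>t-w\ge w\ge|\Delta_{ab}|$. Thus $|\Delta_{ab}|\le|\Sigma_{ab}|^qh^{1-q}$, and summing over $b$ proves the claim.

It follows that $\|Hz\|_\infty\ge\frac\kappa2\|z\|_\infty$ for all $z$, so $H$ is invertible. Since $\|\theta^*\|_1\le\sqrt k$,
\[
\|H^{-1}v-\theta^*\|_\infty
\le\frac2\kappa\big\|(v-\Sigma\theta^*)-\Delta\theta^*\big\|_\infty
\le\frac2\kappa\big(w+h\sqrt k\big)\le\lambda_n.
\]
Hence $S_{\lambda_n}(H^{-1}v)$ vanishes off the support of $\theta^*$, and it is within $2\lambda_n$ of $\theta^*$ in each of the at most $k$ other coordinates. Finally, $\Pi_R$ is nonexpansive and fixes $\theta^*$.
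\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tau}]
The first claim follows from $\tau\ge\tau^2$ and right continuity. Let $u=\lambda_0^{-1}\log\frac1{\alpha\beta}$. By Assumption~\ref{as:cost}, $\PP(c_j>u\mid D_i)=\E[\PP(c_j>u\mid D_j)\mid D_i]\le\alpha\beta$. This gives $\tau^2\le u$, and Markov's inequality gives $\tau^1\le u$.
\end{proof}

\section{Omitted Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:priv}]
Both $\|\bar x_j\bar x_j^T\|_F$ and $\|\tilde x_j\tilde y_j\|_2$ are at most $r^2$. Changing one record therefore moves the pair of averages by at most $4r^2/m$ in $\ell_2$, and Algorithm~\ref{alg:est} is $(\varepsilon,\delta)$-DP by (F3). For each fixed split, a record enters two of the three runs, so the three estimates together are $(2\varepsilon,2\delta)$-DP. Every output other than $\pi_i$ is a function of these estimates, the split, and the reports of the agents other than $i$. Post-processing and averaging over the split finish the proof.
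\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:acc}]
The argument is the same with or without conditioning on $D_i$. In either case, given $\theta^*$, the true records of $G$ are i.i.d.\ with $\E[x_jx_j^T]=\Sigma$ and $\E[x_jy_j]=\Sigma\theta^*$. Consider four events:
\begin{enumerate}
\item[(i)] $\|x_j\|_\infty\le r/\sqrt d$ and $|y_j|\le r$ for all $j\in G$;
\item[(ii)] all entries of $\frac1m\sum_{j\in G}x_jx_j^T-\Sigma$ and $\frac1m\sum_{j\in G}x_jy_j-\Sigma\theta^*$ are at most $K\sigma^2\sqrt{L/m}$ in absolute value;
\item[(iii)] all entries of $N_1$ and $N_2$ are at most $2\nu\sqrt L$ in absolute value;
\item[(iv)] at most $1/\varepsilon$ agents of $G$ lie.
\end{enumerate}
Events (i)--(iii) consist of at most $2nd+4d^2$ scalar inequalities. By (F1) and (F2), each fails with probability at most $2/(nd)^2$, for every $\theta^*$. The total is at most $6/n$. The expected number of liars is at most $\alpha n$ by Lemma~\ref{lem:tau}, so Markov's inequality bounds the failure probability of (iv) by $\alpha n\varepsilon$.

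Suppose that all four events hold. By (i), $\|x_j\|_2\le r$, and clipping changes no feature vector and no true response. Each lie moves each coordinate of $v$ by at most $2r^2/m$. By (iv), all lies together move it by at most
\[
\frac{2r^2}{m\varepsilon}\le\nu\le\nu\sqrt L.
\]
Adding (ii) and (iii), all entries of $A-\Sigma$ and $v-\Sigma\theta^*$ are at most $w_m$ in absolute value. Lemma~\ref{lem:det} now bounds the squared error by $4k\lambda_n^2$. If one of the events fails, the squared error is still at most $4R^2$, which gives the bound in expectation.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:truth}]
The estimate $\bar\theta_{G(i)}$ does not depend on the report of agent $i$. By Assumption~\ref{as:cost}, it is independent of $c_i$ given $D_i$. Since $B$ is affine in its first argument, her expected payment is $B(\bar p,\langle\bar x_i,\mu(\hat D_i)\rangle)$, where $\bar p=\langle\bar x_i,\E[\bar\theta_{G(i)}\mid D_i]\rangle$. By \eqref{eq:brier}, no report earns more than $B(\bar p,\bar p)$, and the true report falls short of this by
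\[
a_2\big\langle\bar x_i,\E[\bar\theta_{G(i)}-\theta^*\mid D_i]\big\rangle^2
\le a_2r^2\,\E\big[\|\bar\theta_{G(i)}-\theta^*\|_2^2\mid D_i\big]
\le a_2r^2\rho.
\]
Here we used Cauchy--Schwarz, Jensen's inequality, and Theorem~\ref{thm:acc} for each split. Her privacy cost is the same for every report.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pay}]
Both arguments of $B$ lie in $[-rR,rR]$, so $|\pi_i-a_1|\le a_2(rR+3r^2R^2)$. Therefore $8\tau(1+3\delta)\varepsilon^3\le\pi_i\le2a_1$. By Assumption~\ref{as:cost}, the lower bound is at least $f_i(c_i,2\varepsilon,2\delta)$ when $c_i\le\tau$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:main}]
Let $n$ be large and $m\in\{\lfloor n/2\rfloor,\lceil n/2\rceil,n\}$, so that $m\ge L$. We first check that $w_m$ is admissible. Since $\xi<\frac12$, we have $\nu=\tO(n^{\xi-1})=o(n^{-1/2})$. Thus $w_m\le2K\sigma^2\sqrt{L/m}$ and $h=O(\sqrt{L/n})$, whereas $\lambda_n=\widetilde\Theta(n^{\xi-1/2})$. This gives $\lambda_n\ge4\sqrt k\,h/\kappa$ and $sh^{1-q}\le\kappa/2$. If $d\ge n^{1/5}$, then $t\ge\gamma\sqrt{L/(6m)}\ge2w_m$, so (a) holds. Otherwise $dh=\tO(n^{-3/10})$, so (b) holds.

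Privacy is Theorem~\ref{thm:priv}. By Lemma~\ref{lem:tau} and a union bound, all agents have $c_i\le\tau$ except with probability at most $\alpha n=O(n^{1-3\xi})$. Since $\xi>\frac13$,
\[
\rho=\tO\big(n^{2\xi-1}+n^{-1}+n^{1-4\xi}\big)=\tO(n^{2\xi-1}),
\qquad a_2r^2\rho=\tO(n^{-1-\xi}).
\]
Theorems~\ref{thm:truth} and~\ref{thm:acc} now give items 1 and 2. Finally, $\tau=O(\log n)$ by Lemma~\ref{lem:tau}, so $a_1=\tO(n^{-3\xi})$, and Theorem~\ref{thm:pay} gives items 3 and 4.
\end{proof}

\end{document}
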